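# WHERE THE CONFIDENCE GAP GOES: FROM GAP CONDENSATION TO SHORTCUT RELAPSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GAP-FSO discourages shortcut learning by penalizing the squared difference between the mean margins of shortcut-aligned and shortcut-conflicting examples. If the shortcut has the same strength on every input, closing this gap removes it. We ask where the gap goes when a network can vary that strength across inputs. Our **Gap Condensation Theorem** solves the population cross-entropy problem exactly. Above an explicit critical penalty strength, the limiting predictor stops changing, and the remaining gap is cancelled by diverging logits on a vanishing set of easy examples. If conflicting examples can be arbitrarily easy, the critical strength is zero: **the gap vanishes while the predictor converges to the unpenalized one**. We prove that gradient flow on wide networks approaches this solution uniformly in the penalty strength. In a bilinear model, training first reaches the causal oracle and then relapses, at a rate whose leading exponent we determine. Finally, we show that the bias of the squared minibatch gap prevents condensation. A suitable penalty of the order of the batch size recovers the oracle's decisions exactly, whereas every penalty of smaller order is asymptotically ineffective.

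## 1 INTRODUCTION

A classifier can lower its training loss by using a cue that usually agrees with the label, at the price of errors whenever the cue misleads (Geirhos et al., 2020). Anonymous (2026) propose a simple remedy, GAP-FSO, which adds $\gamma\Delta^2$ to the loss. The *confidence gap* $\Delta$ is the mean margin on examples aligned with the cue minus the mean margin on conflicting examples. In their additive model, $\Delta$ is twice the shortcut output $u_f$, and cross-entropy (CE) training sends $u_f$ to zero for every $\gamma>0$. They leave entangled representations open.

An entangled network has a second way to close the gap: it can become more confident on conflicting examples that it already classifies correctly. Work on fairness shows that extreme logits can defeat mean-logit constraints (Lohaus et al., 2020; Bendekgey & Sudderth, 2021; Yao et al., 2024). We ask how much of the gap is closed in this way, which predictor results, and whether training finds it.

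The answer can be that all of the gap is closed in this way. Take a causal feature $x_c\sim N(y,1)$ and a cue that matches $y$ with probability $0.95$. On conflicting examples, the causal oracle has accuracy 84% and unpenalized risk minimization (ERM) has accuracy 32%. Add a single ReLU unit to the linear model. For every $\gamma$, minimizing the population GAP-FSO objective now gives a gap tending to zero and an accuracy tending to 32%.

Our contributions are as follows:

- We solve population GAP-FSO without assuming an additive readout or independence of cue and causal features. We obtain the limiting predictor, the critical strength $\gamma_c$, and the condensed fraction $1-\gamma_c/\gamma$ of the gap.
- We prove that gradient flow approaches this solution with all layers trained. For bilinear subnetworks, we locate the condensate at each large time and give upper and lower rate bounds with matching leading exponents.
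- We show that minibatching restores the method, and that $\gamma$ must then scale with the batch size.

Section 2 fixes the setting. Sections 3, 4 and 5 treat the objective, its gradient flow and its minibatch version, and Sections 6 and 7 discuss the results. Earlier work is reviewed in Appendix A, and all proofs are in Appendix B.

## 2 PRELIMINARIES

### 2.1 THE POPULATION OBJECTIVE

An example has an input $x$, a label $y\in\{\pm1\}$ and a visible cue $s=s(x)\in\{\pm1\}$. It is *aligned* if $s=y$, which has probability $p\in(\frac12,1)$, and *conflicting* otherwise. Put $q=1-p$. Let $P_+$ and $P_-$ be the laws of $x$ in the two groups, and define

$$\rho\triangleq\tfrac12(P_++P_-),\qquad \eta\triangleq\frac{dP_+}{d(P_++P_-)},\qquad M\triangleq p\eta+q(1-\eta)\in[q,p].$$

Thus $\eta(x)$ is the probability that the cue is right at $x$ when the groups have equal weight. Expectations, norms and convergence in probability refer to $\rho$. Note that $\mathbb E\eta=\mathbb EM=\frac12$.

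We describe a logit function $z$ by $h\triangleq sz$. The prediction follows the cue where $h>0$. The margin $yz$ equals $h$ on aligned examples and $-h$ on conflicting ones. With $\ell(u)=\ln(1+e^{-u})$, the training risk, the gap and the GAP-FSO objective on $L^1(\rho)$ are

$$R(h)=2\,\mathbb E\big[p\eta\,\ell(h)+q(1-\eta)\,\ell(-h)\big],\qquad \Delta(h)=2\,\mathbb Eh,\qquad F_\gamma=R+\gamma\Delta^2. \tag{1}$$

We write $\sigma$ for the sigmoid, and $\mathrm{KL}(h\|h')$ for the pointwise divergence between Bernoulli laws with means $\sigma(h)$ and $\sigma(h')$.

### 2.2 THE ORACLE AND THE SHORTCUT PREDICTOR

The minimizer of the group-balanced risk, which we call the *oracle*, and the minimizer of $R$ are

$$h^\circ\triangleq\ln\frac{\eta}{1-\eta},\qquad h^{\rm erm}=h^\circ+\beta,\qquad \beta\triangleq\ln\frac pq .$$

The oracle follows the cue where $\eta>\frac12$. ERM follows it where $\eta>q$.

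**Assumption 2.1** (Finite Evidence & Positive Gap)**.** Throughout, ***(A1)*** $\mathbb E|h^\circ|<\infty$, and ***(A2)*** $\Delta(h^{\rm erm})>0$.

The main example is the *product model*: $x=(x_c,s)$, with alignment independent of $(x_c,y)$. Here $\eta=\Pr(y=s\mid x_c)$, and the oracle is the Bayes predictor that uses only $x_c$. The law of $h^\circ$ is symmetric, so (A2) holds with gap $2\beta$. An additive readout $z=c(x_c)+u_fs$ has $\Delta=2u_f$, as in Anonymous (2026).

The *noise floor* is $\varepsilon\triangleq\operatorname{ess\,inf}\eta$. It vanishes when there are inputs on which the cue is wrong with probability arbitrarily close to one. This holds in the *Gaussian example*, the product model with uniform $y$ and $x_c\sim N(y,1)$, where $h^\circ=2sx_c$.

## 3 GAP CONDENSATION THEOREM

Section 3.1 solves Eq. 1. Section 3.2 examines stratified penalties, small models and squared loss.

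### 3.1 THE EXACT SOLUTION

For $0\le\lambda\le\lambda_c\triangleq p\varepsilon$, set

$$h_\lambda\triangleq\ln\frac{p\eta-\lambda}{q(1-\eta)+\lambda},\qquad G(\lambda)\triangleq2\,\mathbb Eh_\lambda\in[-\infty,\infty).$$

The *critical strength* is $\gamma_c\triangleq\lambda_c/(2G(\lambda_c))$ if $G(\lambda_c)>0$, and $\gamma_c\triangleq\infty$ otherwise.

**Theorem 3.1** (Gap Condensation)**.** *Fix $\gamma>0$. If $\gamma\le\gamma_c$, let $\lambda^\star$ be the unique root of $\lambda=2\gamma G(\lambda)$. Otherwise let $\lambda^\star=\lambda_c$. Put $h^\star=h_{\lambda^\star}$. For every $h\in L^1$,*

$$F_\gamma(h)-\inf F_\gamma=2\,\mathbb E\big[M\,\mathrm{KL}(h^\star\|h)\big]+\gamma\Big(\Delta(h)-\frac{\lambda^\star}{2\gamma}\Big)^2. \tag{2}$$

*Hence every minimizing sequence $(h_n)$ converges to $h^\star$ in probability, with $\Delta(h_n)\to\lambda^\star/(2\gamma)$. Moreover:*

1. *If $\gamma\le\gamma_c$, then $h^\star$ is the unique minimizer.*
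2. *If $\gamma>\gamma_c$, no minimizer exists, $h^\star$ does not depend on $\gamma$, and*
$$\Delta(h^\star)-\lim_n\Delta(h_n)=\Gamma\triangleq(1-\gamma_c/\gamma)\,G(\lambda_c).$$
*For every $e>\varepsilon$, the sets $S_n=\{\eta\le e,\ h_n\le h^\star-1\}$ satisfy*
$$\rho(S_n)\to0,\qquad \liminf_n 2\,\mathbb E[(h^\star-h_n)\mathbf 1_{S_n}]\ge\Gamma.$$
3. *$h^\star=h^{\rm erm}$ if and only if $\varepsilon=0$.*

The mechanism is the identity $h=\ell(-h)-\ell(h)$. A multiplier $\lambda$ on the gap moves label mass $\lambda$ from "aligned" to "conflicting" at every input. The easiest conflicting inputs have only $p\varepsilon$ to give. Once that is used up, any further reduction of the gap is cheapest on those inputs alone. We call the resulting spike the *condensate*.

The predictor $h^\star$ follows the cue exactly where $\eta>q+2\lambda^\star$. **No penalty strength moves the ERM decision threshold by more than $2p\varepsilon$.** For $p=0.95$ and a noise floor of 1%, the threshold moves from $0.05$ to at most $0.069$, whereas the oracle's is $0.5$. The transition can also occur at a very small positive strength. If $\eta$ is uniform on $[\varepsilon,1-\varepsilon]$ and $\varepsilon\to0$, then $G(\lambda_c)\to2\beta$ and $\gamma_c\sim p\varepsilon/(4\beta)$.

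### 3.2 STRATA, SMALL MODELS AND SQUARED LOSS

Anonymous (2026) also penalize a weighted sum $\sum_jw_j\Delta_j^2$ of the gaps within finitely many disjoint strata, such as the classes. Call stratum $j$ *easy at both ends* if, for every $\delta>0$, there are input sets $S_j^+$ and $S_j^-$ of positive probability with the following property. Given $x\in S_j^+$ (respectively $S_j^-$), a training example is an aligned (respectively conflicting) member of stratum $j$ with probability at least $1-\delta$. Both classes in the Gaussian example qualify.

**Proposition 3.2** (Condensation with Strata and with One Neuron)**.** *In each case below, for every $\gamma>0$, the infimum of the objective is $R(h^{\rm erm})$. Every minimizing sequence converges to $h^{\rm erm}$ in probability, and its penalized gaps tend to zero.*

1. *The objective is $R+\gamma\sum_jw_j\Delta_j^2$ on $L^1$, with $w_j>0$ and every stratum easy at both ends.*
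2. *The objective is $F_\gamma$ in the Gaussian example, restricted to the six-parameter model $z=u_cx_c+u_fs+b\,(w_1x_c+w_2s+w_3)_+$.*

The second case shows that the effect does not require the capacity to memorize a training set. Squared loss makes spikes expensive, so it behaves differently.

**Proposition 3.3** (Partial Correction under Squared Loss)**.** *For $\ell(u)=\frac12(1-u)^2$, the objective in Eq. 1 has the unique minimizer $(\eta-\theta)/M$ on $L^2$, where*

$$\frac{\theta-q}{\frac12-q}=\frac{\mathbb E[4\eta(1-\eta)/M]}{\mathbb E[1/M]+1/(4\gamma)}\in(0,1).$$

*In the product model this ratio is at most $\mathbb E\operatorname{Var}(y\mid x_c)$.*

The ratio is the fraction of the distance from the ERM threshold to the oracle threshold that GAP-FSO covers. So correction is limited by the *average* label noise under squared loss, and by the *smallest* label noise under CE.

## 4 SHORTCUT RELAPSE UNDER GRADIENT FLOW

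A condensate needs diverging logits, so one might hope that training never builds it. Section 4.1 shows that wide networks do, and Section 4.2 determines the speed in a bilinear model. We use CE from here on.

### 4.1 NETWORKS WITH TRAINED FEATURES

Consider

$$z=\langle b_0,\psi_0(w_0;x)\rangle+\sum_{k=1}^m\sigma_kb_k\,\psi(w_k;x),\qquad \sigma_1\ge\dots\ge\sigma_m>0. \tag{3}$$

The first term is any network with integrable features and a linear head. It may contain shortcut and causal subnetworks of any capacity. All heads $b=(b_0,\dots,b_m)$ start at zero, and $w_1(0),\dots,w_m(0)$ are independent with law $\pi$.

We assume that $w\mapsto\psi(w;\cdot)$ is continuous into $L^1$, and that these functions, for $w\in\operatorname{supp}\pi$, span a dense subspace. ReLU neurons with Gaussian weights and biases qualify when $\mathbb E|x|<\infty$. Indeed, a difference of two ReLUs gives a bounded nonconstant activation, and one-hidden-layer networks with such an activation are dense in $L^1$ of every finite measure on $\mathbb R^d$ (Hornik, 1991).

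By a *gradient flow* we mean a locally absolutely continuous path $(w(t),b(t))$ with $\dot b=-\nabla_bF_\gamma$ almost everywhere and

$$F_\gamma(h_{t'})+\int_t^{t'}\big(\|\dot w\|^2+\|\dot b\|^2\big)\le F_\gamma(h_t)\qquad(t\le t'). \tag{4}$$

This includes ordinary gradient flow on all parameters of a smooth network.

**Theorem 4.1** (Convergence Uniformly in the Penalty)**.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$, the data, $\psi$ and $\pi$, with the following property. If*

$$\sum_{k=1}^m\min\{k\sigma_k^2,\ 1/k\}\ge C_\delta,$$

*then, with probability at least $1-\delta$, every gradient flow satisfies*

$$F_\gamma(h_t)\le\inf F_\gamma+\delta\qquad\text{for all }\gamma>0\text{ and all }t\ge m.$$

The sum diverges with $m$ for each of $\sigma_k=1$, $\sigma_k=m^{-1/2}$ and $\sigma_k=1/k$. The tangent kernel is not assumed to stay near its initial value. When $\varepsilon=0$, Eq. 2 turns the conclusion into

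$$\mathbb E\,\mathrm{KL}(h^{\rm erm}\|h_t)\le\frac{\delta}{2q},\qquad |\Delta(h_t)|\le\sqrt{\delta/\gamma}.$$

Increasing $\gamma$ shrinks the reported gap, but it cannot postpone the return of the shortcut beyond time $m$.

### 4.2 CORRECTION, RELAPSE AND THE MOVING CONDENSATE

Take the product model, and suppose that for some $\alpha>0$ and $\kappa\ge1$,

$$-\ln\rho(h^\circ\le-r)=(\alpha+o(1))\,r^\kappa\qquad(r\to\infty). \tag{5}$$

To a causal and a shortcut subnetwork we add gates that respond to increasingly easy conflicting inputs:

$$h=u_ch^\circ+u_f+u_e,\qquad u_e\triangleq\sum_{k\ge1}u_k\mathbf 1\{h^\circ\le-k\}.$$

Each coefficient has the bilinear form $u_k=\sigma_ka_kb_k$ of Anonymous (2026), with $a_k(0)=1$ and $b_k(0)=0$ for $k\in\{c,f,1,2,\dots\}$. The capacities $\sigma_c,\sigma_f>0$ are arbitrary, and $\sigma_k=\sigma_ek^{-2}$ for $k\ge1$, with $\sigma_e>0$. We run gradient flow on $F_\gamma$ either on the $b_k$ alone ($L=1$, a frozen kernel) or on both factors ($L=2$). For $t>1$, define $r_t>0$ by

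$$r_t+\frac{2\alpha}{L}\,r_t^\kappa=\ln t .$$

**Theorem 4.2** (Relapse Law)**.** *For every $\delta\in(0,1)$, the following hold.*

1. ***Correction.*** *There are $t_\delta,\gamma_\delta,c_\delta>0$, independent of $\sigma_e$, such that $\|h_t-h^\circ\|_1\le\delta$ whenever $\gamma\ge\gamma_\delta$ and $t_\delta\le t\le c_\delta/\sigma_e$.*
2. ***Relapse.*** *For all $\gamma,\sigma_e>0$, as $t\to\infty$ we have $\Delta(h_t)\to0$, $u_c\to1$ and $u_f\to\ln(p/q)$. Furthermore,*
$$F_\gamma(h_t)-\inf F_\gamma=e^{-(1+o(1))r_t},\qquad \|u_e(t)\|_\infty=e^{(\alpha+o(1))r_t^\kappa}.$$
3. ***Location.*** *For all $\gamma,\sigma_e>0$, the band $W_t=\{(1-\delta)r_t<-h^\circ\le(1+\delta)r_t\}$ satisfies*
$$\mathbb E\big[|h^{\rm erm}-h_t|\mathbf 1_{W_t^c}\big]\to0,\qquad \mathbb E\big[(h^{\rm erm}-h_t)\mathbf 1_{W_t}\big]\to\beta.$$

With weak gates, training first behaves as the additive theory predicts. Later the shortcut parameter returns to its full ERM value, while a narrow band of ever easier examples cancels its gap. The leading rates do not involve $\gamma$:

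| Tail of $h^\circ$ | Excess objective | Height of the condensate |
|---|---|---|
| Exponential ($\kappa=1$) | $t^{-L/(L+2\alpha)+o(1)}$ | $t^{\alpha L/(L+2\alpha)+o(1)}$ |
| Gaussian example | $\exp\big(-(2+o(1))\sqrt{L\ln t}\big)$ | $t^{L/2+o(1)}$ |

In particular, letting the kernel evolve speeds up the relapse.

## 5 MINIBATCH GAP-FSO

In practice the gap is estimated on a batch. Draw $pB$ aligned and $qB$ conflicting examples independently, and square their empirical gap. The expected objective is

$$F_{\gamma,B}(h)=R(h)+\gamma\Delta(h)^2+\frac\gamma BV(h),\qquad V(h)\triangleq\frac{\operatorname{Var}_{P_+}h}{p}+\frac{\operatorname{Var}_{P_-}h}{q}. \tag{6}$$

The last term is the bias of the estimator. It also makes tall spikes expensive.

**Theorem 5.1** (Minibatch Bias Restores the Oracle's Decisions)**.** *Suppose $\varepsilon=0$. For $\gamma>0$ and $B\ge1$, Eq. 6 has a unique minimizer $h_{\gamma,B}$ on $L^2$, and this minimizer is bounded.*

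1. *If $\gamma/B\to0$, then $h_{\gamma,B}\to h^{\rm erm}$ in probability, even if $\gamma\to\infty$.*
2. *There are constants $0<\tau_0<\tau_1$ and $B_0$ such that, for every $B\ge B_0$, some $\gamma\in[\tau_0B,\tau_1B]$ gives $\operatorname{sign}h_{\gamma,B}=\operatorname{sign}h^\circ$ almost everywhere.*

For such data, the entire effect of GAP-FSO on the optimal predictor depends on the bias of its estimator. Multiplying the gaps of two independent batches, as Arjovsky et al. (2019) do for their squared penalty, removes the bias and returns us to Theorem 3.1.

## 6 DISCUSSION

**RQ1: Is Condensation Compatible with the Reported Success of GAP-FSO?** Yes. The theory of Anonymous (2026) concerns a noiseless model with one margin per group, in which no spike can form. Their experiments use batches of 32 or 128 and select models by worst-group validation accuracy. Theorem 5.1 and the correction phase of Theorem 4.2 show how each of these choices can protect the method. The results suggest that its benefit will shrink under larger batches at fixed $\gamma$, or under long training with an unbiased estimator. We have not tested these predictions.

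**RQ2: What Do the Results Leave Open?** All statements concern population objectives without weight decay. The width in Theorem 4.1 is not explicit, and the sharp exponents are proved only for the gated model. Theorem 5.1 describes the minimizer of the expected minibatch objective. It does not analyze SGD or Adam trajectories, and the successful $\gamma$ must still be tuned.

## 7 CONCLUSION

Under cross-entropy, a confidence-gap penalty corrects a flexible model only as far as the noise on its easiest conflicting examples allows. Beyond that point the gap condenses on those examples, and gradient flow builds the condensate even after passing near the causal oracle. A small gap therefore does not certify that the shortcut is gone. When the noise floor is zero, the correction that survives at the optimum comes from the minibatch variance term.

## REFERENCES

Anonymous. Farsighted correction of shortcut learning: From dynamic starvation to confidence-gap optimization. Submitted to ICLR 2027, 2026.

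M. Arjovsky, L. Bottou, I. Gulrajani, and D. Lopez-Paz. Invariant risk minimization. *arXiv:1907.02893*, 2019.

L. Baird. Residual algorithms: Reinforcement learning with function approximation. In *ICML*, 1995.

Y. Bechavod and K. Ligett. Penalizing unfairness in binary classification. *arXiv:1707.00044*, 2017.

H. Bendekgey and E. Sudderth. Scalable and stable surrogates for flexible classifiers with fairness constraints. In *NeurIPS*, 2021.

J. Borwein and A. Lewis. Partially-finite programming in $L_1$ and the existence of maximum entropy estimates. *SIAM Journal on Optimization*, 1993.

F. Caron, F. Ayed, P. Jung, H. Lee, J. Lee, and H. Yang. Over-parameterised shallow neural networks with asymmetrical node scaling: Global convergence guarantees and feature learning. *TMLR*, 2025.

I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 1984.

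S. Dereich and P. Mörters. Emergence of condensation in Kingman's model of selection and mutation. *Acta Applicandae Mathematicae*, 2013.

R. Geirhos et al. Shortcut learning in deep neural networks. *Nature Machine Intelligence*, 2020.

C. Heinze-Deml and N. Meinshausen. Conditional variance penalties and domain shift robustness. *Machine Learning*, 2021.

K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 1991.

M. Lohaus, M. Perrot, and U. von Luxburg. Too relaxed to be fair. In *ICML*, 2020.

R. Nabi and D. Benkeser. Fair risk minimization under causal path-specific effect constraints. *arXiv:2408.01630*, 2024.

Y. Wald, G. Yona, U. Shalit, and Y. Carmon. Malign overfitting: Interpolation can provably preclude invariance. In *ICLR*, 2023.

B. Woodworth et al. Kernel and rich regimes in overparametrized models. In *COLT*, 2020.

W. Yao, Z. Zhou, Z. Li, B. Han, and Y. Liu. Understanding fairness surrogate functions in algorithmic fairness. *TMLR*, 2024.

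M. B. Zafar, I. Valera, M. Gomez Rodriguez, and K. Gummadi. Fairness constraints: Mechanisms for fair classification. In *AISTATS*, 2017.

## A RELATED WORK

**Mean-logit constraints.** Differences of mean logits are standard fairness surrogates (Zafar et al., 2017; Bechavod & Ligett, 2017). Lohaus et al. (2020) show that satisfying them need not give fairness, and Yao et al. (2024) trace the discrepancy to points with large margins. The closest negative result is that of Bendekgey & Sudderth (2021), who prove that outliers can make surrogate objectives degenerate for flexible classifiers. The closest exact solution is that of Nabi & Benkeser (2024). They minimize population CE under a constraint on the log-odds scale and obtain an additive shift of the posterior, which is the form of our $h_\lambda$. Wald et al. (2023) give a different obstruction to invariance, based on interpolating a finite sample.

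**Tools.** Loss of mass in convex problems with moment constraints is classical (Csiszár, 1984; Borwein & Lewis, 1993), and moving condensates occur in Kingman's model (Dereich & Mörters, 2013). Decaying node capacities are studied by Caron et al. (2025). The arsinh coordinate in Appendix B.5 is the usual mirror description of bilinear models (Woodworth et al., 2020). That squaring a sample mean adds a variance term is the double-sampling problem (Baird, 1995). Heinze-Deml & Meinshausen (2021) use explicit variance penalties for robustness.

**This work.** We solve the problem in the regime where no admissible multiplier satisfies the first-order condition. This yields the transition, the size and location of the condensate, and a necessary and sufficient condition for the penalty to have no effect. To our knowledge, these results, the relapse law and the batch-size theorem are new.

## B PROOFS

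We repeatedly use that the logistic loss $\ell$ is convex, decreasing and 1-Lipschitz. Thus $R$ is 2-Lipschitz on $L^1$ and 1-Lipschitz for the supremum norm. Also $F_\gamma(0)=\ln2<1$, and

$$R(h)-R(h^{\rm erm})=2\,\mathbb E[M\,\mathrm{KL}(h^{\rm erm}\|h)]. \tag{7}$$

If $h$ is finite almost everywhere and $\mathbb E\,\mathrm{KL}(h\|h_n)\to0$, then $h_n\to h$ in probability by Pinsker's inequality.

### B.1 Proof of Gap Condensation (Theorem 3.1)

**Step 1: The Multiplier.** Pointwise, $h_\lambda$ is continuous and strictly decreasing in $\lambda$, with $h_0=h^{\rm erm}\in L^1$. For $\lambda<\lambda_c$ we have $h_\lambda\ge\ln(\lambda_c-\lambda)$. By dominated and monotone convergence, $G$ is continuous and decreasing as a map into $[-\infty,\infty)$.

The strictly increasing function $\lambda-2\gamma G(\lambda)$ is negative at $0$ by (A2). It is nonnegative at $\lambda_c$ exactly when $\gamma\le\gamma_c$. So $\lambda^\star$ is well defined, and in both regimes

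$$0\le\lambda^\star/(2\gamma)\le G(\lambda^\star)\le G(0). \tag{8}$$

In particular $h^\star\in L^1$. Also $\lambda^\star=0$ exactly when $\lambda_c=0$, which proves part 3.

**Step 2: Completing the Square.** Write $\lambda=\lambda^\star$. Since $h=\ell(-h)-\ell(h)$,

$$R(h)+\lambda\Delta(h)=2\,\mathbb E\big[(p\eta-\lambda)\ell(h)+(q(1-\eta)+\lambda)\ell(-h)\big]. \tag{9}$$

The two weights are $M\sigma(h^\star)$ and $M\sigma(-h^\star)$. The integrand is therefore $M$ times the sum of the binary entropy of $\sigma(h^\star)$ and $\mathrm{KL}(h^\star\|h)$. Moreover,

$$\gamma\Delta^2=\lambda\Delta-\frac{\lambda^2}{4\gamma}+\gamma\Big(\Delta-\frac\lambda{2\gamma}\Big)^2 .$$

Hence $F_\gamma$ equals a constant plus the right side of Eq. 2. It remains to show that this right side has infimum zero. If $\gamma\le\gamma_c$, it vanishes at $h^\star$ and nowhere else, which proves part 1.

**Step 3: Building a Spike.** Let $\gamma>\gamma_c$, so that $\Gamma=G(\lambda_c)-\lambda_c/(2\gamma)>0$. Given $\delta>0$, choose any $\varphi\ge0$ supported on $\{\eta\le\varepsilon+\delta\}$ with $\mathbb E\varphi=1$. Put $h=h^\star-\Gamma\varphi/2$.

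Then $\Delta(h)=\lambda_c/(2\gamma)$, so the second term of Eq. 2 vanishes. The first term is the increase of Eq. 9 from $h^\star$ to $h$. Lowering $h$ lowers $\ell(-h)$, so this increase is at most

$$\Gamma\,\mathbb E[(p\eta-\lambda_c)\varphi]\le p\Gamma\delta. \tag{10}$$

Letting $\delta\to0$ proves Eq. 2. A minimizer would have to equal $h^\star$ and have gap $\lambda_c/(2\gamma)\ne G(\lambda_c)$, so none exists.

**Step 4: Locating the Condensate.** Let $(h_n)$ be minimizing, and put $d_n=h^\star-h_n$. By Eq. 2, $d_n\to0$ in probability and $2\mathbb Ed_n\to\Gamma$. Thus $\rho(S_n)\to0$, and it suffices to show that $(d_n)_+\mathbf 1_{S_n^c}\to0$ in $L^1$.

On $S_n^c\cap\{\eta\le e\}$ this function is at most 1. On $\{\eta>e\}$, Step 2 gives

$$p(e-\varepsilon)(-h_n)_+\le(p\eta-\lambda_c)\ell(h_n)\le\ln2+\mathrm{KL}(h^\star\|h_n).$$

The last term tends to zero in $L^1$, and $(d_n)_+\le|h^\star|+(-h_n)_+$. So $(d_n)_+\mathbf 1_{S_n^c}$ is uniformly integrable. It tends to zero in probability, hence in $L^1$. □

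### B.2 Proof of Proposition 3.2

By Eq. 7, it suffices to find predictors whose objective tends to $R(h^{\rm erm})$.

**Case 1: Strata.** Let $\Pr$ be the training law. Let $n_j^+$ and $n_j^-$ be the probabilities of being an aligned and a conflicting member of stratum $j$. The gap $\Delta_j(h)$ is the sum of the conditional means of $h$ on these two events. Define

$$\varphi_j^\pm=\pm\,n_j^\pm\,\mathbf 1_{S_j^\pm}/\Pr(S_j^\pm).$$

As $\delta\to0$, we have $\Delta_i(\varphi_j^\pm)\to\pm\mathbf 1\{i=j\}$. Raising $h$ hurts only conflicting examples, and lowering it hurts only aligned ones. So adding $c\varphi_j^\pm$ with $c\ge0$ to any predictor raises $R$ by at most $c\delta$.

Start from $h^{\rm erm}$. For each $j$, add $|\Delta_j(h^{\rm erm})|\varphi_j^\pm$, choosing the sign opposite to that of $\Delta_j(h^{\rm erm})$. All gaps tend to zero, and the risk increases by $O(\delta)$.

**Case 2: One Neuron.** As $K\to\infty$, the function $s\,(-x_c-r+K(s-1))_+$ converges in $L^1$ to $\mathbf 1\{s=1\}(-x_c-r)_+$. This limit is nonnegative, nonzero and supported on $\{\eta\le\sigma(-2r)\}$. After normalization it can serve as $\varphi$ in Eq. 10. The linear part of the model represents $h^{\rm erm}$, and $F_\gamma$ is continuous on $L^1$. Let $K\to\infty$ and then $r\to\infty$. □

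### B.3 Proof of Proposition 3.3

The objective is a strongly convex quadratic on $L^2$. Its stationarity equation is $Mh=\eta-\theta$, where $\theta=q+2\gamma\Delta(h)$. Substituting into $\Delta=2\mathbb Eh$ gives

$$(\theta-q)\Big(\mathbb E[1/M]+\frac1{4\gamma}\Big)=\mathbb E\frac{\eta-q}{M}.$$

Put $v=\eta(1-\eta)$. Then $(\eta-q)/M=2\eta-1+2(p-q)v/M$. The formula follows from $\mathbb E\eta=\frac12$ and $\frac12-q=\frac{p-q}2$. The ratio lies in $(0,1)$ because $0<4v\le1$.

In the product model, the symmetry $\eta\mapsto1-\eta$ sends $M$ to $1-M$. In both expectations we may therefore replace $1/M$ by

$$\frac1{2M(1-M)}=\frac1{2(pq+(p-q)^2v)}.$$

This is decreasing in $v$, so its covariance with $v$ is nonpositive. The ratio is thus at most $4\mathbb Ev=\mathbb E\operatorname{Var}(y\mid x_c)$. □

### B.4 Proof of Uniform Convergence (Theorem 4.1)

**Step 1: Finitely Many Comparators for All $\gamma$.** Let $\mathcal R(d)=\inf\{R(h):\Delta(h)=d\}$. Adding constants to $h$ shows that $\mathcal R$ is $\frac12$-Lipschitz. For each grid point $d_j=j\delta/4\in[0,G(0)]$, choose $v_j$ with $\Delta(v_j)=d_j$ and $R(v_j)\le\mathcal R(d_j)+\delta/8$.

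Fix $\gamma$. By Theorem 3.1 and Eq. 8, the gaps of a minimizing sequence tend to some $d^\star\in[0,G(0)]$. Hence $\inf F_\gamma\ge\mathcal R(d^\star)+\gamma(d^\star)^2$. The largest $d_j\le d^\star$ then gives $F_\gamma(v_j)\le\inf F_\gamma+\delta/4$.

**Step 2: A Representation That Tolerates Feature Motion.** Put $\zeta=\delta/64$. By density, there are distinct $\bar w_1,\dots,\bar w_N\in\operatorname{supp}\pi$ such that each $v_j$, and the constant 1, is within $\zeta$ in $L^1$ of a linear combination of the $s\psi(\bar w_i)$.

Call $(\phi_1,\dots,\phi_N)$ *admissible* if each $\phi_i$ is an average of functions $s\psi(w)$ with $|w-\bar w_i|<2r$. By continuity, we can choose $r\in(0,1]$ so that these balls are disjoint and the same combinations of any admissible tuple have error at most $2\zeta$. Denote these combinations by $\tilde v_j$ and $\tilde 1$.

We have $\Delta(\tilde1)\ge1$ and $|\Delta(\tilde v_j)-d_j|\le4\zeta$. So for some $|\xi|\le4\zeta$, the function $\tilde v_j+\xi\tilde1$ has gap exactly $d_j$. It lies within $8\zeta$ of $v_j$, so its risk is at most $R(v_j)+\delta/4$. Consequently there is a constant $K$ such that, for every $\gamma$ and every admissible tuple, some $\nu\in\mathbb R^N$ satisfies

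$$\|\nu\|\le K,\qquad F_\gamma\Big(\sum_i\nu_i\phi_i\Big)\le\inf F_\gamma+\delta/2. \tag{11}$$

**Step 3: Few Subnetworks Move.** Let $\pi_0=\min_i\pi\{w:|w-\bar w_i|<r\}>0$. By the strong law of large numbers, there is $n_0$ such that the following event has probability at least $1-\delta$: for all $n_0\le n\le m$, each of these balls contains at least $\pi_0n/2$ of $w_1(0),\dots,w_n(0)$. We work on this event, which does not depend on $\gamma$.

By Eq. 4 and Cauchy–Schwarz, $\|w(t)-w(0)\|^2+\|b(t)\|^2\le t$. At most $t/r^2$ subnetworks are therefore displaced by $r$ or more at time $t$.

Put $c=\pi_0r^2/4\le1$, and take $n_0\le n\le m$ and $t\le cn$. There are disjoint sets $I_i\subset\{1,\dots,n\}$, each of size at least $\pi_0n/4$, with $|w_k(t)-\bar w_i|<2r$ for $k\in I_i$. Averaging $s\psi(w_k(t))$ over $I_i$ gives an admissible tuple. The predictor in Eq. 11 is realized, with the current features, by the head $\hat b_k=\nu_i/(|I_i|\sigma_k)$ for $k\in I_i$ and zero elsewhere. Writing $\omega_n=\min\{n\sigma_n^2,1/n\}$,

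$$\|b(t)-\hat b\|^2\le2n+\frac{8K^2}{\pi_0n\sigma_n^2}\le\frac{K'}{\omega_n},\qquad K'\triangleq2+\frac{8K^2}{\pi_0}.$$

**Step 4: Exhausting the Energy.** Suppose that $F_\gamma(h_t)>\inf F_\gamma+\delta$ at $t=m$, and hence at all earlier times. The objective is convex in $b$, so $\delta/2\le\|\nabla_bF_\gamma\|\,\|b(t)-\hat b\|$. Therefore

$$\|\dot b(t)\|^2\ge\frac{\delta^2\omega_n}{4K'}\qquad\text{for almost every }t\in(c(n-1),cn].$$

Integrating and summing over $n_0\le n\le m$, Eq. 4 gives

$$1>\frac{c\delta^2}{4K'}\Big(\sum_{n\le m}\omega_n-n_0\Big).$$

This is impossible for $C_\delta=n_0+4K'/(c\delta^2)$. Monotonicity extends the bound to all $t\ge m$. □

### B.5 Proof of the Relapse Law (Theorem 4.2)

Eq. 5 gives $\varepsilon=0$, so $\inf F_\gamma=R(h^{\rm erm})$. Write $\mathcal E(t)=F_\gamma(h_t)-\inf F_\gamma$, and let $\partial_kF$ denote the derivative of the objective in $u_k$.

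**Step 1: A Comparison Inequality.** For $L=2$, the quantity $a_k^2-b_k^2=1$ is conserved, so $a_k=\sqrt{1+b_k^2}$. Put $g(b)=b$ for $L=1$ and $g(b)=\operatorname{arsinh}b$ for $L=2$. In both cases,

$$\frac d{dt}g(b_k)=-\sigma_k\partial_kF,\qquad \frac d{dt}\frac{b_k^2}2=-u_k\partial_kF .$$

Since $h^\circ\in L^2$ and $\sum\sigma_k<\infty$, the first system is locally Lipschitz in $(g(b_k))_k\in\ell^1$. The objective decreases along it, so $\Delta$ and all $\partial_kF$ stay uniformly bounded. The solution is therefore unique and global, and the sums below can be differentiated termwise.

Let $v$ be a predictor in the model with finitely many nonzero coefficients $v_k$, and put $\hat b_k=v_k/\sigma_k$. By convexity,

$$\frac d{dt}\Big[\tfrac12\|b\|^2-\sum_k\hat b_kg(b_k)\Big]=\sum_k(v_k-u_k)\partial_kF\le F_\gamma(v)-F_\gamma(h_t).$$

Separating the cases $|b_k|\ge4|\hat b_k|$ and $|b_k|<4|\hat b_k|$ shows that $\hat b_kg(b_k)\le\frac14b_k^2+|\hat b_k|g(4|\hat b_k|)$. Integrating, and using that $F_\gamma(h_t)$ decreases, we obtain

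$$\tfrac14\|b(t)\|^2+t\big(F_\gamma(h_t)-F_\gamma(v)\big)\le\sum_k|\hat b_k|\,g(4|\hat b_k|). \tag{12}$$

Directly from the parametrization,

$$\|u_e\|_\infty\le2\sigma_e(1+\|b\|^2)^{L/2}. \tag{13}$$

**Step 2: The Correction Phase.** Taking $v=0$ in Eq. 12 gives $\|b\|^2\le3t$, so $\|u_e\|_\infty\le8\sigma_et$ for $t\ge1$. Since $\Delta/2=u_f+\mathbb Eu_e$ and $\gamma\Delta^2<1$,

$$\|u_f+u_e\|_\infty\le\gamma^{-1/2}+16\sigma_et .$$

Taking $v=h^\circ$, which has zero gap, gives $R(h_t)\le R(h^\circ)+4/(\sigma_c^2t)$. Hence

$$R(u_ch^\circ)-R(h^\circ)\le4/(\sigma_c^2t)+\gamma^{-1/2}+16\sigma_et .$$

By symmetry of $h^\circ$, the left side equals $\mathbb E\,\mathrm{KL}(h^\circ\|u_ch^\circ)$. This is a nonnegative convex function of $u_c$ that vanishes only at 1. So $\|h_t-h^\circ\|_1\le\delta$ once $1/t$, $1/\gamma$ and $\sigma_et$ are small enough. This proves part 1.

**Step 3: Upper Bounds.** Let $N_k=\rho(h^\circ\le-k)$ and $v=h^{\rm erm}-\beta\mathbf 1\{h^\circ\le-k\}/N_k$. Then $\Delta(v)=0$, and Eq. 10 gives $F_\gamma(v)-\inf F_\gamma\le2\beta e^{-k}$. By Eq. 5, $|\hat b_k|=\beta k^2/(\sigma_eN_k)=e^{(\alpha+o(1))k^\kappa}$. Thus Eq. 12 becomes

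$$\tfrac14\|b(t)\|^2+t\,\mathcal E(t)\le2\beta te^{-k}+e^{(2\alpha/L+o(1))k^\kappa},$$

where $o(1)$ refers to $k\to\infty$. Recall that $te^{-r_t}=e^{2\alpha r_t^\kappa/L}$.

Choosing $k=\lfloor(1-\delta')r_t\rfloor$, for any fixed $\delta'\in(0,1)$, gives $\mathcal E(t)=O(e^{-(1-\delta')r_t})$. Choosing $k=\lceil r_t\rceil$ gives $\|b\|^2\le e^{(2\alpha/L+o(1))r_t^\kappa}$. With Eq. 13,

$$\mathcal E(t)\le e^{-(1-o(1))r_t},\qquad \|u_e\|_\infty\le e^{(\alpha+o(1))r_t^\kappa}. \tag{14}$$

By Eq. 2, $\Delta(h_t)\to0$ and $d_t\triangleq h^{\rm erm}-h_t\to0$ in probability. On $\{h^\circ>0\}$ the gates vanish, so $d_t=(1-u_c)h^\circ+\beta-u_f$ there. The law of $h^\circ$ gives positive mass to two disjoint compact intervals in $(0,\infty)$, which forces $u_c\to1$ and $u_f\to\beta$. Consequently

$$\|d_t+u_e\|_1\to0,\qquad \mathbb Ed_t=\beta-\Delta(h_t)/2\to\beta. \tag{15}$$

**Step 4: The Price of a Spike.** Let $\chi(u)=e^{-u}-1+u$, which is convex and strictly increasing on $[0,\infty)$ with $\chi(0)=0$. Since $\sigma'(a+u)\ge e^{-|u|}\sigma'(a)$,

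$$\mathrm{KL}(a\|h)=\int_a^h(\sigma(u)-\sigma(a))\,du\ge\sigma'(a)\,\chi(|h-a|).$$

Also $M\sigma'(h^{\rm erm})=pq\,\eta(1-\eta)/M\ge\frac q4e^{-|h^\circ|}$. Eq. 2 and Jensen's inequality now give, for every $r>0$,

$$\chi\Big(\mathbb E\big[|d_t|\mathbf 1\{|h^\circ|\le r\}\big]\Big)\le\frac2q\,e^{r}\,\mathcal E(t). \tag{16}$$

**Step 5: Location and Lower Bounds.** The complement of $W_t$ is covered by three sets, and the integral of $|d_t|$ over each tends to zero:

- On $\{|h^\circ|\le(1-\delta)r_t\}$, use Eqs. 14 and 16.
- On $\{h^\circ>0\}$, use $u_e=0$ and Eq. 15.
- On $\{h^\circ<-(1+\delta)r_t\}$, use Eq. 15 and $\|u_e\|_\infty\,\rho(h^\circ\le-(1+\delta)r_t)\to0$, which follows from Eqs. 5 and 14.

Since $\mathbb Ed_t\to\beta$, part 3 follows.

Now Eq. 16 with $r=(1+\delta)r_t$ gives

$$\mathcal E(t)\ge\tfrac q2\big(\chi(\beta)-o(1)\big)e^{-(1+\delta)r_t}.$$

Part 3 and Eq. 15 also give $\|u_e\|_\infty\,\rho(W_t)\ge\beta-o(1)$. By Eq. 5,

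$$\ln\|u_e\|_\infty\ge(\alpha-o(1))(1-\delta)^\kappa r_t^\kappa .$$

As $\delta$ is arbitrary, both bounds match Eq. 14. This completes part 2. □

### B.6 Proof of the Minibatch Theorem (Theorem 5.1)

Put $\tau=\gamma/B$ and $P=B\Delta^2+V$, so that the objective is $R+\tau P$. Write $\mu_\pm$ for the mean of $h$ under $P_\pm$, so that $\Delta=\mu_++\mu_-$. Let $f=2\eta-1$. Then $\mathbb Ef=0$, and $0<\mathbb Ef^2<1$ because $\varepsilon=0$ and (A1) holds.

**Step 1: Existence and Continuity.** We have $(\mu_+-\mu_-)/2=\operatorname{Cov}(f,h)$. The law of total variance and Cauchy–Schwarz give

$$V(h)\ge\operatorname{Var}_{P_+}h+\operatorname{Var}_{P_-}h=2\operatorname{Var}h-2\operatorname{Cov}(f,h)^2\ge c_0\operatorname{Var}h,$$

where $c_0=2(1-\mathbb Ef^2)>0$. Since $\Delta^2=4(\mathbb Eh)^2$, the quadratic form $P$ satisfies $P(h)\ge c_0\|h\|_2^2$. The objective is thus continuous and strongly convex on $L^2$, and has a unique minimizer $h^{(\tau)}$.

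Comparison with $h=0$ gives $\tau P(h^{(\tau)})\le R(0)-R(h^{(\tau)})\le\min\{1,2\|h^{(\tau)}\|_2\}$. Therefore

$$\|h^{(\tau)}\|_2\le\min\Big\{\frac1{\sqrt{c_0\tau}},\frac2{c_0\tau}\Big\},\qquad \tau|\Delta(h^{(\tau)})|\le\sqrt{\tau/B}. \tag{17}$$

Strong convexity also gives $c_0\tau\|h^{(\tau)}-h^{(\tau')}\|_2^2\le|\tau-\tau'|(1/\tau+1/\tau')$. So the minimizer is continuous in $\tau$ for fixed $B$. We now write $h=h^{(\tau)}$.

**Step 2: Small $\tau$.** By Eq. 10, there are zero-gap predictors with risk arbitrarily close to $R(h^{\rm erm})$. After truncating and subtracting the mean, we may take them bounded. For each such $v$, we have $R(h)\le R(v)+\tau V(v)$. Hence $R(h)\to R(h^{\rm erm})$ as $\tau\to0$, uniformly in $B$. Eq. 7 proves part 1.

**Step 3: The Decision Rule.** With $\lambda=2\gamma\Delta(h)$, the stationarity equation is $\eta A_+(h)+(1-\eta)A_-(h)=0$ almost everywhere, where

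$$A_+(u)=\lambda-p\sigma(-u)+\frac{2\tau}p(u-\mu_+),\qquad A_-(u)=\lambda+q\sigma(u)+\frac{2\tau}q(u-\mu_-).$$

Both functions are increasing bijections of $\mathbb R$. Call their roots $u_+$ and $u_-$. The values of $h$ lie between these roots, so $h$ is bounded.

We claim that $u_+>u_-$. Otherwise both means $\mu_\pm$ lie in $[u_+,u_-]$. This gives $0=A_+(u_+)<\lambda$ and $0=A_-(u_-)>\lambda$, a contradiction.

Define

$$Q(\tau)\triangleq-A_+(0)-A_-(0)=\frac{p-q}2-2\lambda+2\tau\Big(\frac{\mu_+}p+\frac{\mu_-}q\Big).$$

If $Q(\tau)=0$, then $u_-<0<u_+$, so $A_+(0)<0$. The increasing function $\eta A_++(1-\eta)A_-$ then takes the value $(2\eta-1)A_+(0)$ at zero. Its root $h$ therefore has the sign of $2\eta-1$, which is the sign of $h^\circ$. Since $Q$ is continuous by Step 1, it remains to show that $Q$ changes sign.

**Step 4: Undercorrection at Small $\tau$.** Taking expectations in the stationarity equation removes the variance terms and gives

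$$\lambda=\mathbb E[p\eta-M\sigma(h)]. \tag{18}$$

Since $M\sigma(h^{\rm erm})=p\eta$, Step 2 shows that $\lambda\to0$ as $\tau\to0$. By Eq. 17, $\tau\mu_\pm\to0$ as well. Both limits are uniform in $B$. So there is $\tau_0\in(0,1)$ with $Q(\tau_0)>0$ for all $B$.

**Step 5: Overcorrection at Large $\tau$.** Let $\tau\ge1$. The derivative of $R$ at zero is the linear functional

$$-\tfrac p2\mu_++\tfrac q2\mu_-=-\tfrac12\mu_++\tfrac q2\Delta .$$

The test function $f$ has zero gap, mean $\mathbb Ef^2$ under $P_+$, and $|f|\le1$. Using $\ell''\le\frac14$ and $V(f)\le1/(pq)$, for $a>0$ we get

$$(R+\tau P)(af)\le R(0)-\frac a2\,\mathbb Ef^2+\frac{2\tau a^2}{pq}.$$

Optimizing over $a$ gives $R(h)\le R(0)-c_1/\tau$, with $c_1>0$ independent of $\tau$ and $B$. Convexity gives $R(h)\ge R(0)-\frac12\mu_++\frac q2\Delta$. Hence $\tau\mu_+\ge2c_1+q\tau\Delta$.

By Eq. 18, $|\frac{p-q}2-2\lambda|\le\|h\|_2/2$. Substituting $\mu_-=\Delta-\mu_+$ into $Q$ and using Eq. 17,

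$$Q(\tau)\le\frac1{c_0\tau}-4c_1\Big(\frac1q-\frac1p\Big)+\Big(\frac2q+2\Big)\sqrt{\frac\tau B}.$$

The middle term is a negative constant because $p>q$. Choose $\tau_1\ge1$ large, and then $B_0$ large, so that $Q(\tau_1)<0$ for all $B\ge B_0$. The intermediate value theorem gives a zero of $Q$ in $[\tau_0,\tau_1]$, which proves part 2. □
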